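# The threshold cost of syndrome measurement under relaxation and weakly non-Pauli noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Pauli noise, measuring the checks of a stabiliser code loses nothing. For other noise, the threshold $t^{\rm opt}$ optimised over all recovery channels may exceed the best threshold $t^{\rm syn}$ available after that measurement. We prove strict inequalities between the two, for independent Markovian qubit noise and ideal recovery operations. For the XZZX surface code under amplitude damping, or thermal relaxation at any finite temperature, $t^{\rm syn}$ equals the threshold of the Pauli-twirled noise and $t^{\rm opt}$ is strictly larger. We then consider LDPC families that have a threshold and in which every error of weight one or two has a non-trivial syndrome. With random check signs, twirling strictly underestimates their optimal threshold under such relaxation. With any fixed signs, a generic perturbation of small size $\epsilon$ of Pauli noise with at least two error types gives $t^{\rm opt}-t^{\rm syn}=\Theta(\epsilon^2)$. The gap is also positive for the CSS toric code under relaxation at high finite temperature. The proofs adapt the Aizenman–Grimmett method from percolation to quantum estimation.

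***Introduction —*** Decoding a stabiliser code normally begins with a measurement of its checks. Kim [1] proposed to drop this convention and to optimise the threshold over all recovery channels. Building on Ref. [2], that work showed that the Petz map attains the optimum. It also found that, for amplitude damping on CSS codes, this map treats some checks coherently instead of measuring them. Whether such coherent recovery gains any threshold was left open. So was the relation between the threshold after measurement and that of the Pauli-twirled noise.

Optimised recovery does improve the fidelity of small codes [3], but a better fidelity need not move a threshold. For instance, the sampling and maximum-likelihood (ML) decoders have the same threshold [1]. A known unitary error can be undone before measuring, but amplitude damping offers no such shortcut. On dual-rail codes [4], measuring is in fact harmless for amplitude damping.

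Existing tools do not decide the question. Simulations and statistical mechanics mappings treat the state after measurement [5–7]. For the CSS surface code they give a damping threshold of $39\pm2\%$, with or without twirling [5]. The unmeasured state has been studied through Rényi-2 proxies [8] and through rigorous lower bounds that lie below the numerical thresholds [9]. We know of no earlier proof of a strict gap for a topological code under amplitude damping.

Here we compare the thresholds without computing them. We borrow the strategy of Aizenman and Grimmett [10], who separated percolation thresholds by comparing two partial derivatives of one function. Our function is Personick's quantum mean-square error [11]. It has recently been used for classical-quantum codes [12], and estimator variances have been used to compare channels that cannot simulate each other [13, 14]. For Pauli noise, a non-strict benefit of knowing local noise parameters was shown in Ref. [15]. The new step is a local inequality, uniform in the code size, between the benefit of keeping coherence and the harm of extra noise.

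***Codes, noise and thresholds —*** Each of $N$ qubits undergoes the channel $\mathcal E=e^{t\mathcal L}$, and the time $t$ is the noise strength. We write $\tilde{\mathcal E}$ for its Pauli twirl and $\mathcal M$ for the syndrome measurement channel, which equals conjugation by a uniformly random stabiliser. Let $\Phi$ be maximally entangled between the $d$-dimensional code space and a reference. Performance is measured by the overlap $f$ of the recovered state with $\Phi$, which is $F_{\rm e}^2$ in the notation of Ref. [1].

**Definition 1** (Thresholds). Let $f^{\rm opt}$, $f^{\rm syn}$ and $f^{\rm tw}$ be the largest values of $f$ over all recovery channels applied after $\mathcal E^{\otimes N}$, $\mathcal M\mathcal E^{\otimes N}$ and $\tilde{\mathcal E}^{\otimes N}$, respectively. Let $f^{\rm ML}$ be the largest value over syndrome-dependent Pauli corrections after $\mathcal M\mathcal E^{\otimes N}$. Each defines a threshold
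$$t^{\bullet}=\sup\{t:\ \lim_{N\to\infty}f^{\bullet}(t)=1\}.$$

Thus $t^{\rm ML}\le t^{\rm syn}\le t^{\rm opt}$. Note that $t^{\rm syn}$ allows arbitrary quantum processing after the measurement.

**Definition 2** (LDPC family). In this work an *LDPC family* is a sequence of qubit stabiliser codes with $d\ge2$ and the following properties.

1. Each check has weight at most $w$, and each qubit lies in at most $w$ checks.
2. Every single-qubit Pauli error has a non-trivial syndrome.
3. The distance diverges, and depolarising noise of some positive strength is correctable as $N\to\infty$.

Surface and toric codes are examples [16]. The rate is unrestricted.

Write $\mathcal D[J]\rho=J\rho J^\dagger-\frac12\{J^\dagger J,\rho\}$ and $\mathcal Z(\rho)=\frac12Z\operatorname{tr}\rho$. *Relaxation* with bath polarisation $\theta\in[0,1]$ and dephasing rate $r\ge0$ is generated by
$$
\begin{aligned}
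\mathcal L&=\tfrac{1+\theta}2\mathcal D[\,|0\rangle\langle1|\,]+\tfrac{1-\theta}2\mathcal D[\,|1\rangle\langle0|\,]+r\mathcal D[Z]\\
&=\tfrac14\mathcal D[X]+\tfrac14\mathcal D[Y]+r\mathcal D[Z]+\theta\mathcal Z .
\end{aligned}\tag{1}
$$
Solving the Bloch equations gives
$$\mathcal E=\tilde{\mathcal E}+\theta p\,\mathcal Z,\qquad p=1-e^{-t},\tag{2}$$
where $\tilde{\mathcal E}$ does not depend on $\theta$. Amplitude damping is the case $\theta=1$, $r=0$. The noise is Pauli only at infinite temperature, $\theta=0$.

***The cost of measuring syndromes —*** Our first result holds at every finite temperature, including zero.

**Theorem 1** (Strict gap under relaxation). *Take an LDPC family with bounded $d$ in which no stabiliser other than the identity is, up to sign, a product of $Z$ operators. The rotated XZZX surface codes [17] of odd distance form such a family. For each $r\ge0$ there is $c>0$ such that, under relaxation with any $\theta\in[0,1]$,*
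$$t^{\rm ML}=t^{\rm syn}=t^{\rm tw},\qquad t^{\rm opt}\ge t^{\rm syn}+c\,\theta^4 .$$

For these codes, therefore, measuring syndromes is optimal under relaxation if and only if the temperature is infinite. Under amplitude damping there is an interval of strengths on which the Petz map succeeds and every scheme that first measures the syndromes fails. The equalities also answer the twirling question of Ref. [1] in this setting.

Theorem 1 follows from a statement about all LDPC families. Conjugating a code by a Pauli string only changes the signs of its checks. Let $\bar t^{\rm opt}$ be the threshold of $f^{\rm opt}$ averaged over conjugation by a uniformly random $X$-string that is known to the recovery.

**Theorem 2** (Twirling underestimates the optimal threshold). *For every LDPC family and every $r\ge0$ there is $c>0$ such that, under relaxation with any $\theta\in[0,1]$,*
$$\bar t^{\rm opt}\ge t^{\rm tw}+c\,\theta^4 .$$

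Near Pauli noise we can treat fixed signs and general perturbations. Write $(\sigma_1,\sigma_2,\sigma_3)=(X,Y,Z)$ and let
$$\mathcal L=\mathcal L_0+\epsilon\mathcal L_1,\qquad \mathcal L_0=\sum_a r_a\mathcal D[\sigma_a],\qquad \ell_{ab}=\tfrac12\operatorname{tr}[\sigma_a\mathcal L_1(\sigma_b)].\tag{3}$$
We assume that at least two of the rates $r_a$ are positive and that $\mathcal L$ is a Lindbladian for $0\le\epsilon\le1$. Relaxation has this form with $\epsilon=\theta$.

**Theorem 3** (Weakly non-Pauli noise). *Fix an LDPC family, $\mathcal L_0$ and $\mathcal L_1$. There are $c,C,\epsilon_0>0$ such that the following hold for $0<\epsilon\le\epsilon_0$.*

*(a) The gap satisfies $t^{\rm opt}-t^{\rm syn}\le C\epsilon^2$.*

*(b) If every Pauli error of weight two also has a non-trivial syndrome, and*
$$|\ell_{12}\ell_{23}\ell_{31}|\ne|\ell_{21}\ell_{32}\ell_{13}|,\tag{4}$$
*then $t^{\rm opt}-t^{\rm syn}\ge c\epsilon^2$.*

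*(c) For the square-lattice CSS toric code under relaxation with $\theta=\epsilon$, we have $t^{\rm opt}-t^{\rm syn}\ge c\epsilon^4$.*

Condition (4) holds for almost every $\mathcal L_1$. One example is precession together with dephasing about the axis $(1,1,1)$, which is a rotation by an uncertain angle.

***Mean-square error as a diagnostic —*** We need a measure of recoverability whose optimiser obeys a linear equation. For a logical Pauli operator $P$, let $O=P^{\mathsf T}$ act on the reference. For the noisy state $\omega$ of the qubits and the reference, define
$$V(\omega)=\frac1{d^2}\sum_P\ \min_H\ \operatorname{tr}[\omega(H-O)^2],$$
where $H$ ranges over Hermitian operators on the qubits.

**Lemma 1** (Two-way bound). *For any noise channel,*
$$1-f^{\rm opt}\le1-f^{\rm Petz}\le V\le2(1-f^{\rm opt}).$$

*Proof.* Let $\mathcal N$ be the noise restricted to the code space, and put $\rho=\mathcal N(1/d)$ and $\rho_P=\mathcal N(P/d)$. Then
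$$\operatorname{tr}[\omega(H-O)^2]=1-2\operatorname{tr}\rho_PH+\operatorname{tr}\rho H^2 .$$
A recovery $\mathcal R$ has $f=d^{-2}\sum_P\operatorname{tr}\rho_P\mathcal R^\dagger(P)$. The choice $H=\mathcal R^\dagger(P)$ satisfies $H^2\le1$ and gives the last inequality.

Each $\rho_P$ lies in the support of $\rho$. Minimising in an eigenbasis of $\rho$, with eigenvalues $\lambda_a>0$, gives
$$1-V=\frac1{d^2}\sum_{P,a,b}\frac{|(\rho_P)_{ab}|^2}{(\lambda_a+\lambda_b)/2}.$$
The Petz map has $\mathcal R^\dagger(P)=\rho^{-1/2}\rho_P\rho^{-1/2}$. Hence $f^{\rm Petz}$ is the same sum with the smaller denominator $\sqrt{\lambda_a\lambda_b}$. ∎

Measuring and twirling both amount to conjugating the noise by random Pauli operators and forgetting which were used. We interpolate by revealing each random bit with probability $q$. Extra noise on a qubit raises $V$ at a rate controlled by how strongly the best $H$ acts on that qubit. We show that wherever $H$ acts, revealing a few nearby bits lowers $V$ by a comparable amount. This gives $\partial_tV\le-K\,\partial_qV$ for $q\in[1/4,3/4]$, with $K$ independent of $N$, and so shifts the threshold. The full proofs are in the Supplemental Material.

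***Discussion and Outlook —*** Some hypothesis on the code is needed in Theorem 1. Concatenate any code with the dual-rail code, whose check is $-Z_1Z_2$. Amplitude damping then acts as a heralded erasure [4], and resetting the flagged pairs to $|00\rangle$ undoes $\mathcal M$. Hence $t^{\rm syn}=t^{\rm opt}$ for such codes.

Three questions remain open. First, for the CSS toric code we prove $t^{\rm opt}>t^{\rm syn}$ under relaxation only at high temperature. At zero temperature we have only the comparison with twirling in Theorem 2. Second, our constants are not optimised, and the guaranteed gap under amplitude damping is small. Its true size is unknown. Third, the gain is achieved by the Petz map, and we have not shown that a local or efficient recovery achieves it.

# Supplemental Material

## I. THE INTERPOLATION

We treat two cases together. Each comes with a list of Pauli *generators* $T_\alpha$.

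- **Twirl case.** The noise is relaxation with $0<\epsilon=\theta\le1/2$. The generators are the single-qubit operators $X_j$.
- **Syndrome case.** The noise is (3) with small $\epsilon>0$. The generators are the checks.

The time $t$ lies in a fixed compact interval $I\subset(0,\infty)$. The constants $c,C>0$ may change from line to line. They depend only on $w$, $I$, $\mathcal L_0$ and $\mathcal L_1$, as do the meanings of "bounded" and "small".

### A. Estimators

Let $\xi_\alpha$ be independent fair bits, and put
$$G=\prod_\alpha T_\alpha^{\xi_\alpha},\qquad \omega_\xi=G\,\mathcal E^{\otimes N}(G\Phi G)\,G .$$
Thus $\omega_\xi$ arises from $\Phi$ by a product of Pauli-conjugated copies of $\mathcal E$. For operators that may depend on $\xi$, write
$$\langle M\rangle=\mathbb E\operatorname{tr}[\omega_\xi M],\qquad\|M\|^2=\langle M^\dagger M\rangle,\qquad M\circ M'=\tfrac12(MM'+M'M).$$

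Fix one reference observable $O$. For a set $A$ of revealed bits, an *$A$-estimator* is a Hermitian operator on the qubits that depends only on those bits. Let $H_A$ minimise $\|H-O\|^2$ among $A$-estimators, and let $V_A$ be the minimum.

This is an orthogonal projection for the real inner product $\langle M\circ M'\rangle$. Hence, for $A\subseteq A'$ and any $A'$-estimator $W$,
$$\|H_A-H_{A'}\|^2=V_A-V_{A'},\qquad|\langle(H_A-O)\circ W\rangle|\le\sqrt{V_A-V_{A'}}\,\|W\|.\tag{S1}$$

After averaging over $O$, the endpoints have the following meanings. In the twirl case, $V_\emptyset$ is $V$ for the twirled noise and $V_{\rm all}$ is $V$ averaged over check signs. In the syndrome case, $V_\emptyset$ is $V$ for $\mathcal M\mathcal E^{\otimes N}$ and $V_{\rm all}$ is $V$ for $\mathcal E^{\otimes N}$.

### B. Local maps

The Choi matrix of $\mathcal E$ is at least $c$ times the identity. Indeed, $e^{t\mathcal L_0}$ has four positive Pauli probabilities, which settles the syndrome case by continuity. In the twirl case, (2) shows that $\mathcal E$ is an equal mixture of $e^{t\mathcal L_0}$ and relaxation with polarisation $2\theta$.

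The state of the qubits therefore has full rank, so $H_A$ is unique and smooth in $t$. Also, $C\mathcal E-\mathcal F$ is completely positive for every qubit channel $\mathcal F$. It follows that
$$P\omega_\xi P\le C\omega_\xi,\qquad\omega_{\xi'}\le C\omega_\xi,\tag{S2}$$
whenever the Pauli string $P$ has bounded weight and $\xi'$ differs from $\xi$ in boundedly many bits.

Call a map $M\mapsto\sum b_{PP'}PMP'$ *local* if it acts on a bounded set $\Lambda$ of qubits and has bounded coefficients, which may depend on $\xi$. By (S2),
$$\|PMP'\|=\|MP'\|\le C\|M\|,$$
so local maps are bounded in our norm. This includes the maps that extract a Pauli component on $\Lambda$.

At qubit $j$, expand $H=h_0+\sum_{a=1}^3\sigma_ah_a$, where the $h$'s act on the other qubits. Define
$$D_j(H)=\sum_{a=1}^3\|h_a\|^2,\qquad D_\Lambda=\sum_{j\in\Lambda}D_j .$$
Boundedness of local maps gives
$$D_j(H)\le2D_j(H')+C\|H-H'\|^2.\tag{S3}$$
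By the Leibniz rule it also gives $\|[H,P]\|^2\le CD_\Lambda(H)$ for Pauli strings $P$ on a bounded set $\Lambda$.

For a Hermiticity-preserving local map $\mathcal B$ on $\Lambda$ and Hermitian $H,W$, put
$$\Gamma_{\mathcal B}(H,W)=\mathcal B^\dagger(H\circ W)-H\circ\mathcal B^\dagger(W).$$
Then
$$
\begin{gathered}
\mathcal B^\dagger[(H-O)\circ W]=(H-O)\circ\mathcal B^\dagger(W)+\Gamma_{\mathcal B}(H,W),\\
|\langle\Gamma_{\mathcal B}(H,W)\rangle|\le C\sqrt{D_\Lambda(H)}\,\|W\| .
\end{gathered}\tag{S4}
$$
The identity holds because $O$ acts on the reference. For the bound, a term $P(\cdot)P'$ of $\mathcal B^\dagger$ contributes $\frac12([P,H]WP'+PW[H,P'])$ to $\Gamma_{\mathcal B}$, and Cauchy–Schwarz applies to each product.

### C. The two derivatives

Call two qubits adjacent if they share a check, and measure distances in this graph. For each qubit $j$, define three bounded sets:

- $B'_j$ is the set of generators that touch a qubit within distance 4 of $j$;
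- $\Lambda_j$ is the union of their supports;
- $B_j$ is the set of generators that touch $\Lambda_j$.

We identify generators with their bits. The gain from revealing the bits near $j$ is
$$\Delta_j=V_{A\setminus B_j}-V_{A\cup B_j}.$$
Write $\mathsf D=\sum_jD_j(H_A)$ and $\Delta=\sum_j\Delta_j$. Let $\mathbb E_q$ average over sets $A$ that contain each bit independently with probability $q$, and put $v(t,q)=\mathbb E_qV_A$.

**Lemma S1.** *For every $A$,*
$$(c-C\epsilon)\mathsf D-C\sqrt{\mathsf D\Delta}\ \le\ \partial_tV_A\ \le\ C(\mathsf D+\Delta).\tag{S5}$$
*Moreover, $0\le-\partial_qv\le C\,\mathbb E_q\Delta$ for all $q$, and $-\partial_qv\ge c\,\mathbb E_q\Delta$ for $q\in[1/4,3/4]$.*

*Proof.* Since $H=H_A$ is the minimiser, we may hold it fixed when differentiating. Let $\mathcal J_j$ be $\mathcal L$ on qubit $j$, conjugated by $G$, and put $M=H-O$. Then
$$\partial_tV_A=\sum_j\big\langle\mathcal J_j^\dagger(M^2)-2M\circ\mathcal J_j^\dagger(M)\big\rangle+2\sum_j\big\langle(H-O)\circ\mathcal J_j^\dagger(H)\big\rangle .$$
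Here $\mathcal J_j^\dagger(H)$ is an $(A\cup B_j)$-estimator of norm at most $C\sqrt{D_j}$. By (S1), the second sum is at most $C\sqrt{\mathsf D\Delta}$ in absolute value.

The $j$th term of the first sum is unchanged if we add to $M$ a Hermitian operator that is trivial on $j$. We may therefore replace $M$ by $\sum_{a\ge1}\sigma_ah_a$. The part $\epsilon\mathcal L_1$ then contributes at most $C\epsilon D_j$ in absolute value.

The part $\mathcal L_0$ contributes $\sum_ar_a\|[H,\sigma_a]\|^2$. This lies between $cD_j$ and $CD_j$, because $h_1,h_2,h_3$ can be extracted by local maps from the commutators with any two Paulis. This proves (S5).

For the other derivative, put $\delta_\alpha=V_{A\setminus\alpha}-V_{A\cup\alpha}\ge0$. Differentiating the product measure gives
$$-\partial_qv=\sum_\alpha\mathbb E_q\delta_\alpha .$$
The upper bound follows from $\delta_\alpha\le\Delta_j$ for $j$ in the support of $T_\alpha$.

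For the lower bound, reveal the bits of $B_j$ one at a time. This writes $\Delta_j$ as a sum of terms $\delta_\alpha$, each evaluated at a prescribed value of $A\cap B_j$. Each such value has probability at least $4^{-|B_j|}$. Hence
$$\mathbb E_q\Delta_j\le4^{|B_j|}\sum_{\alpha\in B_j}\mathbb E_q\delta_\alpha .$$
Each $\alpha$ lies in boundedly many sets $B_j$, so summing over $j$ finishes the proof. ∎

## II. LOWER BOUND ON THE GAIN

**Lemma S2.** *For every $A$ we have $\mathsf D\le C\epsilon^{-\kappa}\Delta$. Here $\kappa=2$ in the setting of Theorem 3(b), and $\kappa=4$ in the twirl case and in the setting of Theorem 3(c).*

Put $\eta=0$ in the twirl case and $\eta=\epsilon$ in the syndrome case. It suffices to prove
$$D_j(H_A)\le C\epsilon^{-\kappa}\Delta_j+C\eta^2D_{\Lambda_j}(H_A)\tag{S6}$$
when $A\cap B_j=\emptyset$. Indeed, $\|H_A-H_{A\setminus B_j}\|^2\le\Delta_j$ by (S1), so (S3) extends (S6) to every $A$ with larger constants. Summing over $j$ then gives $\mathsf D\le C\epsilon^{-\kappa}\Delta+C\eta^2\mathsf D$, and the last term can be absorbed.

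For the rest of this section, $A\cap B_j=\emptyset$ and $H=H_A$.

### A. Testing the optimality of $H$

Write $\mathcal E=(1+\epsilon\mathcal K)\tilde{\mathcal E}$. The map $\mathcal K$ is bounded and has zero diagonal in the Pauli basis. It therefore splits as $\mathcal K^1+\mathcal K^2+\mathcal K^3$, where for $\{a,b,c\}=\{1,2,3\}$
$$\mathcal K^{c\dagger}(1)=0,\qquad\mathcal K^{c\dagger}(\sigma_c)=k_{c0}1,\qquad\mathcal K^{c\dagger}(\sigma_a)=k_{ab}\sigma_b,$$
with real coefficients. For relaxation, $\mathcal K=\mathcal K^3=p\mathcal Z$.

For a Pauli string $U$, let $\mathcal K^U$ act as $\mathcal K^c$ on each qubit where $U$ has $\sigma_c$, and as the identity elsewhere. Let $\chi_U=\pm1$ be the commutation sign of $U$ with $G$. Conjugation by $G$ multiplies $\mathcal K^U$ by $\chi_U$. Therefore
$$\omega_\xi=\sum_{U'\text{ on }\Lambda_j}\epsilon^{|U'|}\chi_{U'}\,\mathcal K^{U'}(\tilde\omega),\tag{S7}$$
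where $|U'|$ is the weight and $\tilde\omega$ is $\omega_\xi$ with the noise on $\Lambda_j$ replaced by its twirl. The state $\tilde\omega$ does not depend on the bits in $B'_j$.

Call a string $U$ on $\Lambda_j$ *isolated* if the following holds. For every other string $U'$ on $\Lambda_j$ with $|U'|\le|U|$ and $\mathcal K^{U'}\ne0$, the product $UU'$ anticommutes with some generator in $B'_j$. In the twirl case every $Z$-string on $\Lambda_j$ is isolated, and we use only these.

We claim that, for isolated $U$ and every $A$-estimator $W$,
$$|\langle\Gamma_{\mathcal K^U}(H,W)\rangle|\le C\Big(\epsilon^{-|U|}\sqrt{\Delta_j}+\eta\sqrt{D_{\Lambda_j}}\Big)\|W\|.\tag{S8}$$

To see this, let $\mathbb E'$ average over the bits in $B'_j$. Multiply (S7) by $\chi_U$ and apply $\mathbb E'$. Only $U'=U$ and strings of larger weight survive. Also $\mathbb E'\omega_\xi=(1+\epsilon\mathcal B_0)\tilde\omega$ with $\mathcal B_0$ local, and this relation can be inverted for small $\epsilon$. In the twirl case only $U'=U$ survives and $\mathbb E'\omega_\xi=\tilde\omega$, so no smallness is needed. In both cases
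$$\mathbb E'[\chi_U\omega_\xi]=\epsilon^{|U|}(\mathcal K^U+\eta\mathcal B)\,\mathbb E'[\omega_\xi],$$
where $\mathcal B$ is local on $\Lambda_j$, preserves Hermiticity, and depends only on the bits in $B_j\setminus B'_j$.

Since $H$ and $W$ do not depend on the bits in $B_j$, we obtain
$$\epsilon^{-|U|}\langle(H-O)\circ\chi_UW\rangle=\big\langle(\mathcal K^U+\eta\mathcal B)^\dagger[(H-O)\circ W]\big\rangle .$$
Expand the right side using (S4). The term $\langle(H-O)\circ\mathcal K^{U\dagger}(W)\rangle$ vanishes because $H$ is the best $A$-estimator. Both $\chi_UW$ and $\mathcal B^\dagger(W)$ are $(A\cup B_j)$-estimators, so (S1) bounds their terms. Finally, (S4) bounds $\langle\Gamma_{\mathcal B}\rangle$. This proves (S8).

It remains to choose $W$ so that the left side of (S8) controls $D_j$.

### B. Generic perturbations

Assume that all errors of weight one or two have non-trivial syndrome. Then every single-qubit Pauli $U$ within distance 2 of $j$ is isolated. If $U'$ is trivial or lies within distance 4 of $j$, any check that detects $UU'$ belongs to $B'_j$. Otherwise, any check that detects $U$ misses $U'$.

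Expand $H$ at qubit $j$, and put $H^a=\sigma_ah_a$. For $\{a,b,c\}=\{1,2,3\}$, define
$$\Sigma_a=(H^1+H^2+H^3)\circ H^a,\qquad M_b=H^c\circ H^a .$$
Take $U=\sigma_c$ and $W=\sigma_bh_a$. Multiplying out the Pauli matrices gives
$$\mathcal K^{c\dagger}(HW)=k_{ba}h_0H^a-k_{ab}H^cH^a\pm ik_{c0}h_a^2,\qquad\mathcal K^{c\dagger}(W)=k_{ba}H^a .$$
Taking Hermitian parts, we find
$$-\Gamma_{\mathcal K^c}(H,\sigma_bh_a)=k_{ba}\Sigma_a+k_{ab}M_b .\tag{S9}$$

These are six linear equations, one for each ordered pair $(a,b)$, in the six unknowns $\Sigma_a,M_b$. They link the unknowns in a hexagon, so the determinant is
$$\pm\big[(k_{12}k_{23}k_{31})^2-(k_{21}k_{32}k_{13})^2\big].$$

Write $\mathcal L_0(\sigma_a)=-\gamma_a\sigma_a$. First-order perturbation theory gives
$$k_{ab}=\ell_{ab}\,e^{\gamma_bt}\int_0^te^{-\gamma_a(t-s)-\gamma_bs}\,ds+O(\epsilon).$$
The integral is symmetric in $a$ and $b$. Up to $O(\epsilon)$, the two cyclic products of the $k_{ab}$ are thus those of the $\ell_{ab}$ times a common positive factor. By (4), the determinant is bounded away from zero for $t\in I$ and small $\epsilon$.

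Consequently
$$\sum_{a\ge1}h_a^2=\sum_a\Sigma_a-2\sum_bM_b$$
is a combination of the six operators (S9) with bounded coefficients. Each $W$ used has norm at most $\sqrt{D_j}$, so (S8) gives
$$D_j\le C\Big(\epsilon^{-1}\sqrt{\Delta_j}+\eta\sqrt{D_{\Lambda_j}}\Big)\sqrt{D_j}.$$
This implies (S6) with $\kappa=2$.

### C. Relaxation

Condition (4) fails for relaxation, so we use different tests. Recall that $\mathcal K=p\mathcal Z$, where $p\ge c$ on $I$ and $\mathcal Z^\dagger$ extracts the coefficient of $Z$.

*One qubit.* Expand $H$ at a qubit $i$ within distance 2 of $j$. Take $U=Z_i$, which is isolated, and $W=h_3^{(i)}$. Then $\Gamma_{\mathcal K^U}(H,W)=p\,(h_3^{(i)})^2$, so (S8) gives
$$\|h_3^{(i)}\|^2\le C\epsilon^{-2}\Delta_j+C\eta^2D_{\Lambda_j}.\tag{S10}$$

*Two qubits.* Suppose $U=Z_jZ_k$ is isolated. Expand $H=\sum_{a,b=0}^3\sigma_a\otimes\sigma_b\otimes h_{ab}$ on qubits $j$ and $k$, with $\sigma_0=1$. Put $\hat\sigma_1=\sigma_2$ and $\hat\sigma_2=-\sigma_1$, and take
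$$W=-\sum_{a,b\in\{1,2\}}\hat\sigma_a\otimes\hat\sigma_b\otimes h_{ab}.$$
We have $\mathcal Z^\dagger(\sigma_{a'}\hat\sigma_a)=i\delta_{aa'}$ for $a'=0,\dots,3$. On one qubit this imaginary factor would drop out of the Hermitian part. On two qubits the factors multiply to $-1$, and
$$\Gamma_{\mathcal K^U}(H,W)=p^2\sum_{a,b\in\{1,2\}}h_{ab}^2 .$$
Hence (S8) gives
$$\sum_{a,b\in\{1,2\}}\|h_{ab}\|^2\le C\epsilon^{-4}\Delta_j+C\eta^2D_{\Lambda_j}.\tag{S11}$$

*Using the checks.* Let $S$ be a check supported within distance 2 of $j$. The state averaged over the hidden bits is invariant under conjugation by $S$. In the twirl case this holds because the averaged noise on the support of $S$ is Pauli. In the syndrome case, conjugation by $S$ just flips a hidden bit. By uniqueness of the minimiser, $H$ commutes with $S$.

Expand $H=\sum_PP\otimes h_P$ in Pauli strings on the ball of radius 2 about $j$. Only strings that commute with the checks inside this ball occur. We show below that each such $P$ with $P_j\ne1$ has at least one of two properties:

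1. it has $Z$ on some qubit $i$;
2. it has $X$ or $Y$ on both $j$ and another qubit $k$, with $Z_jZ_k$ isolated.

Then $P\otimes h_P$ is obtained by a local map from an operator bounded in (S10) or (S11). Summing over the boundedly many $P$ gives (S6) with $\kappa=4$.

Suppose, then, that $P$ has no $Z$ and that $P_j\ne1$.

In the twirl case, $P_j$ alone anticommutes with some check. So $P$ is non-trivial on another qubit $k$ of that check, and property 2 holds.

For the toric code we may assume that the torus has side at least 5. Qubits are edges, with $X$-checks on vertices and $Z$-checks on plaquettes. The support of $P$ meets each plaquette in the ball an even number of times. A plaquette containing $j$ therefore contains a second edge $j'$ of the support. The other plaquette containing $j'$ contains a further edge $k$ of the support. This plaquette shares only $j'$ with the first plaquette of $j$, and no edge with the second. Thus $j$ and $k$ lie in no common plaquette.

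To see that $Z_jZ_k$ is isolated, take a $Z$-string of weight at most two with the same syndrome on $B'_j$.

- If $j$ and $k$ are disjoint, the string must pair up their four endpoints. A pairing other than $\{j,k\}$ would close a plaquette through $j$ and $k$, which is impossible.
- If $j$ and $k$ meet, they are collinear. They then form the only path of length at most two between their outer endpoints.

In both cases the string is $Z_jZ_k$. This completes the proof of Lemma S2. ∎

## III. UPPER BOUND ON THE GAIN

**Lemma S3.** *In the syndrome case, $\Delta\le C\epsilon^2\mathsf D$ for every $A$.*

*Proof.* First let $A\cap B_j=\emptyset$ and $H=H_A$. For a set $\tau$ of hidden bits, put $\chi_\tau=\prod_{\alpha\in\tau}(-1)^{\xi_\alpha}$ and
$$g_\tau=\sup_W\frac{|\langle(H-O)\circ\chi_\tau W\rangle|}{\|W\|},$$
where $W$ ranges over non-zero $A$-estimators. Then $g_\emptyset=0$ and $g_\tau\le1$.

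Take $\alpha\in\tau$. Flipping $\xi_\alpha$ reverses $\chi_\tau$ and turns $\omega_\xi$ into $(1+\epsilon\mathcal B)\omega_\xi$. Here $\mathcal B$ is local on the support of $T_\alpha$, and it depends only on the set $n(\alpha)$ of bits whose generators overlap $T_\alpha$. This change of variables gives
$$2\langle(H-O)\circ\chi_\tau W\rangle=-\epsilon\,\big\langle\chi_\tau\,\mathcal B^\dagger[(H-O)\circ W]\big\rangle .$$
Apply (S4), and expand $\mathcal B$ in characters of the hidden bits in $n(\alpha)$. We obtain
$$g_\tau\le C\epsilon\Big(\sqrt{D_{\operatorname{supp}T_\alpha}}+\max_{\tau'}g_{\tau'}\Big),$$
where $\tau'$ ranges over sets of hidden bits that agree with $\tau$ outside $n(\alpha)$.

Let $K_{j,m}$ be the ball of radius $6+m$ about $j$. Iterating the last inequality gives, for $\tau\subseteq B_j$ and small $\epsilon$,
$$g_\tau\le\sum_{m\ge1}(C\epsilon)^m\sqrt{D_{K_{j,m}}}\,.$$

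Now expand $H_{A\cup B_j}-H=\sum_{\tau\subseteq B_j}\chi_\tau W_\tau$ with $A$-estimators $W_\tau$. By (S1) and (S2), $\|W_\tau\|\le C\sqrt{\Delta_j}$. Therefore
$$\Delta_j=\langle(O-H)\circ(H_{A\cup B_j}-H)\rangle\le C\sqrt{\Delta_j}\,\max_{\tau\subseteq B_j}g_\tau .$$
Cauchy–Schwarz with weights $2^{-m}$ then gives
$$\Delta_j\le\sum_{m\ge1}(C\epsilon)^{2m}D_{K_{j,m}}(H).$$

For general $A$, apply this to $A\setminus B_j$ and use $D_i(H_{A\setminus B_j})\le2D_i(H_A)+C\Delta_j$. Since $|K_{j,m}|\le C^m$, summing over $j$ gives $\Delta\le C\epsilon^2(\mathsf D+\Delta)$. The last term can be absorbed for small $\epsilon$. ∎

## IV. PROOF OF THEOREMS 2 AND 3

*Choice of the interval.* Let $\mathcal P$ be a correctable depolarising channel of small positive strength. Its Choi matrix is positive definite, so $\mathcal Pe^{-t\mathcal L}$ is a channel for all $t\le2t_0$, for some $t_0>0$ independent of $\epsilon$. Hence $t^{\rm opt}\ge2t_0$.

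For large $t_1$, the channel $e^{t_1\mathcal L_0}$ lies in the interior of the set of entanglement-breaking channels. For small $\epsilon$, $e^{t\mathcal L}$ is then entanglement breaking for all $t\ge t_1$, and so $f^{\rm opt}\le1/2$. Thus $t^{\rm opt}\in[2t_0,t_1]$. For relaxation, the case $\epsilon=0$ gives the same bounds on $t^{\rm tw}$. We take $I=[t_0,t_1+1]$.

*Integration.* In the settings of Lemma S2, Lemma S1 gives
$$\partial_tv\le C\epsilon^{-\kappa}(-\partial_qv),\qquad q\in[1/4,3/4].$$
So, for some $c\le1$, the function $v$ does not increase along the segment from $(t,1/4)$ to $(t+c\epsilon^\kappa,3/4)$. Since $v$ is also non-increasing in $q$,
$$V_{\rm all}(t+c\epsilon^\kappa)\le V_\emptyset(t),\qquad t\in[t_0,t_1].\tag{S12}$$

In the syndrome case, Lemma S3 and (S5) give $\partial_tV_A\ge c\mathsf D$ for small $\epsilon$. Lemmas S1 and S3 then give $-\partial_qv\le C\epsilon^2\partial_tv$ for all $q$. Integrating from $(t,1)$ to $(t-C\epsilon^2,0)$ yields
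$$V_\emptyset(t-C\epsilon^2)\le V_{\rm all}(t),\qquad t\in[\tfrac32t_0,t_1].\tag{S13}$$
The constants do not depend on $O$, so both inequalities survive averaging over $O$.

*Theorem 3.* By Lemma 1, these inequalities imply, for every $N$,
$$1-f^{\rm Petz}(t+c\epsilon^\kappa)\le2[1-f^{\rm syn}(t)],\qquad1-f^{\rm syn}(t-C\epsilon^2)\le2[1-f^{\rm opt}(t)].$$
In the second, let $t$ approach $t^{\rm opt}$ through values at which $f^{\rm opt}\to1$. This proves (a), and it shows that $t^{\rm syn}>t_0$ for small $\epsilon$. In the first, let $t$ approach $t^{\rm syn}$ through values at which $f^{\rm syn}\to1$. This proves (b) and (c). ∎

*Theorem 2.* The case $\theta=0$ is immediate. Otherwise, apply (S12) in the twirl case with polarisation $\theta/2$.

By (2), the state $\omega_\xi$ at polarisation $\theta/2$ is an average of the states $\omega_{\xi'}$ at polarisation $\theta$, where each bit of $\xi$ is flipped with probability $1/4$. The function $V(\omega)$ is concave, since it is an average of minima of linear functions. Hence $V_{\rm all}$ at polarisation $\theta$ is at most $V_{\rm all}$ at polarisation $\theta/2$.

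Lemma 1 now gives
$$\mathbb E_G[1-f^{\rm Petz}(t+c\theta^4)]\le2[1-f^{\rm tw}(t)],$$
where the left side refers to the code conjugated by $G$. Letting $t$ approach $t^{\rm tw}$ from below proves the theorem. ∎

## V. PROOF OF THEOREM 1

### A. The signs of the checks do not matter

Let $x(S)\in\mathbb F_2^N$ mark the qubits where the stabiliser $S$ has $X$ or $Y$. By hypothesis, the homomorphism $x$ is injective. For any Pauli string $G$, its commutation sign with $S$ can therefore be written as $(-1)^{b\cdot x(S)}$, for some $b\in\mathbb F_2^N$ independent of $S$.

So $G$ and $Z^b$ map the code space to the same subspace. Relaxation commutes with conjugation by $Z$, and hence $f^{\rm opt}$ is the same for every $G$. Thus $t^{\rm opt}=\bar t^{\rm opt}$, and Theorem 2 gives
$$t^{\rm opt}\ge t^{\rm tw}+c\theta^4 .$$

### B. Measuring the syndromes twirls the noise

By (2),
$$\mathcal E^{\otimes N}(\Phi)=\sum_K(\theta p)^{|K|}\big(\mathcal Z^{\otimes K}\otimes\tilde{\mathcal E}^{\otimes K^c}\big)(\Phi),$$
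where $K$ ranges over sets of qubits. The term $K$ has trace norm $(\theta p)^{|K|}$. Conjugation by a stabiliser multiplies it by the commutation sign of that stabiliser with $Z_K$. So $\mathcal M$ keeps exactly the terms for which $Z_K$ commutes with every check.

By hypothesis, distinct such strings are distinct logical operators. There are thus at most $d^2$ of them, and the non-empty ones have weight at least the distance $d_{\min}$. Therefore
$$\big\|\mathcal M\mathcal E^{\otimes N}(\Phi)-\tilde{\mathcal E}^{\otimes N}(\Phi)\big\|_1\le d^2p^{\,d_{\min}}\to0,\tag{S14}$$
which gives $t^{\rm syn}=t^{\rm tw}$.

For Pauli noise the ML decoder is an optimal recovery [3]. Indeed, let $\Pr(s,l)$ be the probability of syndrome $s$ and logical error $l$. Any recovery into the code space has $f=\sum_{s,l}\Pr(s,l)\,a_{sl}$ with $a_{sl}\ge0$ and $\sum_la_{sl}=1$, and the ML choice maximises this sum. Applying the ML decoder of $\tilde{\mathcal E}$ to the true noise and using (S14) gives $t^{\rm ML}\ge t^{\rm tw}$. Hence $t^{\rm ML}=t^{\rm syn}=t^{\rm tw}$.

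### C. The XZZX surface code

Place qubits at $(i,j)\in\{1,\dots,L\}^2$, with $L\ge3$ odd. To each face $(i,j)\in\{0,\dots,L\}^2$ assign the operator
$$X_{i,j}\,Z_{i+1,j}\,Z_{i,j+1}\,X_{i+1,j+1},$$
omitting factors outside the lattice. The checks are:

- all interior faces;
- the non-corner faces with $j\in\{0,L\}$ and $i+j$ even;
- the non-corner faces with $i\in\{0,L\}$ and $i+j$ odd.

Hadamard gates on the qubits with $i+j$ odd turn this into the rotated CSS surface code. It is therefore an LDPC family with $d=2$.

It remains to exclude $Z$-type stabilisers. We use the diagonal structure that Ref. [17] exploits for biased noise. Qubit $(i,j)$ receives an $X$ only from the faces $(i,j)$ and $(i-1,j-1)$. A product of checks with no $X$ or $Y$ must therefore use either all or none of the faces on each diagonal $i-j=\text{const}$.

Every such diagonal has one end with $j\in\{0,L\}$ and the other with $i\in\{0,L\}$. The parity of $i+j$ is constant along it, so at least one of its ends is not a check. The product thus uses no face at all and is the identity. ∎
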